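# Staffing Call-Centers From Finitely Many Demand Scenarios: The Limits of the Staffing-Frontier Approach

Claude

*Autonomous unpublished manuscript*

We study how many scenarios are needed to reduce chance-constrained call-center staffing to staffing with known arrival rates. The reduction of Gurvich, Luedtke and Tezcan uses a *staffing frontier*: a finite set of arrival-rate vectors, one of which dominates the realized demand with high probability. We measure the cost of a frontier in their fluid model. With $I$ customer classes and a fixed risk level, the worst-case number of points needed to come within a factor $1+\varepsilon$ of the optimal cost is $(1+1/\varepsilon)^{I-1}$, up to factors polynomial in $I$, uniformly in $\varepsilon>0$. For a single pool with independent, identically distributed normal forecast errors, staying within a constant factor of the optimal *safety* staffing takes $I^{I/2}e^{O(I)}$ points, and we identify the constant in the exponent. We then allow a frontier to cover convex combinations of its points. With $K$ points, $I^3\le K\le e^I$, this improves the worst-case cost ratio from order $I/\ln K$ to order $\sqrt{I/\ln K}$, and no further. These lower bounds carry over to the queueing model at large call volumes, under every admissible routing rule.

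## 1 Introduction

We consider a call center with several customer classes and agent pools that must be staffed before its arrival rates are known. The abandonment targets are to be met with probability at least $1-\delta$ over the forecast distribution. Gurvich, Luedtke and Tezcan [10] introduced this formulation and solved it in two steps. A fluid problem, the Random Static Planning Problem (RSPP), first supplies a finite set of arrival-rate vectors that together dominate the demand with probability at least $1-\delta$. The call center is then staffed to meet its targets at every point of this *staffing frontier*. Under a monotone routing rule, the chance constraint follows.

Each frontier point requires a simulation, so the frontier should be small. A small frontier, however, must contain points well above the demands that they cover, and staffing for those points is expensive. In the four-class example of [10], more than half of the reported RSPP gap is attributed to the frontier. That paper anticipates a loss of accuracy in higher dimensions and leaves open whether better frontiers can be constructed (§6.3 and §7.2 there).

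We determine how much any construction can achieve. With $I$ classes, a fixed risk level and costs measured as in the RSPP, our results are as follows.

(a) *The worst case.* Every network and forecast admit a frontier with $O(I^2\ln I)(1+1/\varepsilon)^{I-1}$ points whose cost is within a factor $1+\varepsilon$ of optimal. A single pool with independent class rates can require $\Omega(I^{-1/2})(1+1/\varepsilon)^{I-1}$ points.

(b) *Normal forecasts.* Consider one pool with independent, identically distributed (i.i.d.) normal errors and $\delta<1/2$. As $I$ grows, a frontier of polynomial size needs, to first order, as much safety staffing as planning for each class separately. Keeping the safety staffing within a fixed factor of optimal requires superexponentially many points.

(c) *Convex frontiers.* Fluid capacity regions are convex, so one may hope to save points by also covering their convex combinations. For $I^2\le K\le e^I$ points, the worst-case cost ratio is then $\Theta(\sqrt{I/\ln K})$. For $\varepsilon<1$, the worst-case size needed for ratio $1+\varepsilon$ is $(\Theta(1)/\varepsilon)^{(I-1)/2}$.

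The upper bounds are existence results for the fluid model. The lower bounds, except the last one in (c), are also transferred to the queueing model at large volumes.

The paper proceeds as follows. In §2 we illustrate the cost of a frontier with a single pool. Related work is discussed in §3, and §4 defines the model. Staffing frontiers are analyzed in §5 and convex frontiers in §6. In §7 we return to the queueing model, and §8 concludes. Proofs of the numbered results are in the e-companion.

## 2 Two ways of staffing a single pool

Suppose that one pool serves $I\ge2$ classes and that one unit of capacity handles one unit of demand of any class. The class-$i$ rate is $\bar\lambda+\sigma Z_i$, where the $Z_i$ are independent standard normal variables with distribution function $\Phi$. Write the capacity as $I\bar\lambda+\sigma s$ and call $s$ the *safety staffing*. Let $\delta<1/2$ and $\zeta:=\Phi^{-1}(1-\delta)$.

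Only the total demand matters here, so the optimal safety staffing is $s^*=\zeta\sqrt I$. A frontier, in standard units, is a finite set $\mathcal F\subset\mathbb R^I$ such that, with probability at least $1-\delta$, we have $Z\le x$ for some $x\in\mathcal F$. It calls for safety staffing $\max_{x\in\mathcal F}\mathbf 1\cdot x$, where $\mathbf 1$ is the vector of ones.

Suppose this quantity is at most $s^*+g$, with $g>0$. Let $V_n$ be the volume of the centered ball in $\mathbb R^n$ of standard normal probability $1/2$. Then

$$|\mathcal F|\ \ge\ \frac{(I-1)!\,V_{I-1}}{\sqrt I\,(2g)^{I-1}}. \tag{1}$$

To see this, condition on $\mathbf 1\cdot Z=u$ with $|u-s^*|\le g$. On that hyperplane, each frontier point dominates a simplex of volume at most $\sqrt I(2g)^{I-1}/(I-1)!$. A centered ball has the largest normal probability among sets of a given volume. If (1) failed, the conditional probability of being covered would therefore be less than $1/2$. The overall probability would be less than $\frac12[\Phi(\zeta-g/\sqrt I)+\Phi(\zeta+g/\sqrt I)]\le 1-\delta$, a contradiction.

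Table 1 evaluates (1). It also reports the safety staffing $I\Phi^{-1}((1-\delta)^{1/I})$ of the best one-point frontier. The difficulty is visible well before ten classes.

| Number of classes $I$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| One-point safety staffing divided by $s^*$ | 1.8 | 3.0 | 4.0 | 4.9 | 5.7 |
| Lower bound on the points needed to reach $1.1s^*$ | 3 | $3.3\times10^2$ | $1.0\times10^5$ | $5.1\times10^7$ | $3.5\times10^{10}$ |

Table 1: Frontiers for a single pool with normal errors and $\delta=0.1$

## 3 Related Literature

We refer to [10] for the call-center literature and focus on work about covering a set by dominating points. We know of no earlier bounds that determine the size of a staffing frontier in terms of its cost.

Frontiers differ from the $p$-efficient points of probabilistic programming [8], each of which covers the required probability by itself. They are closer to approximate Pareto sets, whose standard grid construction is exponential in the number of objectives [15]. Dominated regions are also used to bound failure probabilities of monotone simulators [2, 5]. The exponentially small volume of a dominated box underlies the curse of dimensionality for monotone functions proved in [11]. The error in those three papers is a probability or an integral. Ours is a cost, and we obtain the exact base of the exponential at every accuracy.

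Convex frontiers correspond to the dominating polytopes of adjustable robust optimization. For down-closed convex sets, Ben-Tal, El Housni and Goyal [4] obtain ratio $O(\sqrt I)$ with $I+1$ points; see also [18]. They further show that polynomially many points cannot achieve $I^{1/2-\eta}$ for any fixed $\eta>0$. Barvinok [3] approximates a symmetric convex body within $O(\sqrt{I/k})$ by a polytope with $8\binom{I+k}{k}$ vertices. At a fixed polynomial size these upper bounds are all of order $\sqrt I$. For capacity regions we obtain the exact order $\sqrt{I/\ln I}$, together with the trade-off up to exponential size. The order $\sqrt{I/\ln I}$ also appears in [6], for the different problem of approximating the maximum of a set function with a fixed family of sets. For ratios near one, the upper bound follows from Naszódi, Nazarov and Ryabogin [14], and our contribution is a staffing instance that attains it.

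Several of our tools are borrowed. The upper bound in Theorem 5.1 adapts the averaging argument of Rogers and Zong [17]. The matching lower bound uses the zero-or-exponential distribution that achieves the capacity of the additive exponential-noise channel [1]. The volume comparison for normal forecasts is in the spirit of high-resolution quantization [9]. The proof of Theorem 6.2(i) uses Lozanovskii's normalization [12] and a simple form of contention resolution [7].

## 4 Network model and problem formulation

There are $I$ classes and $J$ pools. A pool-$j$ agent costs $c_j>0$ and serves class $i$ at rate $\mu_{ij}\ge0$, where rate zero means that the skill is absent. Every class can be served by some pool. Class $i$ has abandonment target $\alpha_i\in(0,1)$. The arrival rates form a random vector $\Lambda\in\mathbb R_+^I$. We call these data an *instance*. The risk level $\delta\in(0,1)$ is fixed throughout.

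**The fluid problem:** Put $r_{ij}:=\mu_{ij}/(1-\alpha_i)$. The capacity region of a staffing vector $N\in\mathbb R_+^J$ is

$$\mathcal B(N):=\Big\{\lambda\in\mathbb R_+^I:\ \exists\,\nu\ge0\text{ with }\sum_j r_{ij}\nu_{ij}\ge\lambda_i\ \forall i,\quad \sum_i\nu_{ij}\le N_j\ \forall j\Big\}.$$

It is compact, convex and down-closed in $\mathbb R_+^I$, and $\mathcal B(tN)=t\mathcal B(N)$ for $t\ge0$. For $y\ge0$,

$$\max_{\lambda\in\mathcal B(N)}y\cdot\lambda=\sum_j N_j\max_i r_{ij}y_i. \tag{2}$$

The RSPP of [10] is

$$z^*:=\min\{c\cdot N:\ \mathbb P(\Lambda\in\mathcal B(N))\ge1-\delta,\ N\in\mathbb R_+^J\}. \tag{3}$$

The probability in (3) is upper semicontinuous in $N$, so a minimizer $N^*$ exists.

**Frontiers and their cost:** For $\mathcal F\subset\mathbb R^I$, let $\mathcal M(\mathcal F):=\{\lambda\in\mathbb R^I:\lambda\le x\text{ for some }x\in\mathcal F\}$.

**Definition 4.1 (staffing frontier)** *A finite set $\mathcal F\subset\mathbb R_+^I$ is a frontier if $\mathbb P(\Lambda\in\mathcal M(\mathcal F))\ge1-\delta$. Its cost is*
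$$z(\mathcal F):=\min\{c\cdot N:\ \mathcal F\subset\mathcal B(N)\}.$$

The definition in [10] also excludes dominated points. Deleting them changes neither coverage nor cost. Every frontier has $z(\mathcal F)\ge z^*$.

For a given instance, $K(\varepsilon)$ denotes the smallest size of a frontier with $z(\mathcal F)\le(1+\varepsilon)z^*$. The worst-case ratio with $K$ points is

$$\rho_I(K):=\sup\ \inf_{|\mathcal F|\le K}\frac{z(\mathcal F)}{z^*},$$

where the infimum is over frontiers and the supremum is over $I$-class instances with $z^*>0$. The frontier may depend on the entire instance, and no limit is placed on the effort spent finding it.

## 5 The size of a staffing frontier

### 5.1 General forecasts

Let $\gamma:=\min\{\delta,(1-\delta)/2\}$ and $\vartheta_I:=I\ln I+I\ln\ln I+5I$. By the *V model* we mean a single pool with $\mu_{i1}\equiv1$, a common target $\alpha$ and $c_1=1/(1-\alpha)$. In this model $z(\mathcal F)=\max_{x\in\mathcal F}\mathbf 1\cdot x$, and $z^*$ is the $(1-\delta)$-quantile of $\mathbf 1\cdot\Lambda$.

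**Theorem 5.1** *Let $I\ge3$ and $\varepsilon>0$.*

*(i) Every instance satisfies*
$$K(\varepsilon)\le I\vartheta_I\,(1+1/\varepsilon)^{I-1}.$$

*(ii) Consider the V model with i.i.d. rates that are zero with probability $\varepsilon/(1+\varepsilon)$ and exponentially distributed otherwise. Then*
$$K(\varepsilon)\ge\frac{\gamma^2}{28\sqrt I}\,(1+1/\varepsilon)^{I-1}.$$

For example, with ten classes and $\delta=0.1$, a cost within 5% of optimal can require more than $8\times10^7$ points.

For part (i) we cover the outer boundary of $\mathcal B(N^*)$ by translates of $-\varepsilon\mathcal B(N^*)$. The distribution in part (ii) is chosen so that, after an exponential reweighting, all points with the same total rate dominate the same mass. Careful placement of the points then gains essentially nothing.

**Corollary 5.2** *If $I\to\infty$ and $\ln K/\ln I\to\infty$, then*
$$\rho_I(K)-1=\frac{1+o(1)}{K^{1/(I-1)}-1}.$$
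*Moreover, $\rho_I(K)=\Theta(I/\ln K)$ as $I\to\infty$, uniformly for $I^3\le K\le e^I$.*

The lower bound does not depend on having only one pool. Add a specialist pool for each class, with service rate one and cost $1/(1-\alpha)$, and raise the generalists' cost by a factor $1+\kappa$. Then $z^*$ grows by at most this factor, while $z(\mathcal F)\ge\max_{x\in\mathcal F}\mathbf 1\cdot x$ still holds. Part (ii) thus bounds $K(\varepsilon)$ with $(1+\kappa)(1+\varepsilon)-1$ in place of $\varepsilon$ in the distribution and on the right-hand side.

### 5.2 Normal forecasts

When forecast errors are small relative to the mean, the cost ratio is close to one, and safety staffing is the more informative measure. We return to the setting of §2. Let $s_I(K)$ be the infimum of the safety staffing over standardized frontiers with at most $K$ points. Let $K_I^{\rm nor}(\varepsilon)$ be the smallest size of such a frontier with safety staffing at most $(1+\varepsilon)s^*$.

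These quantities describe the V model with $\Lambda_i=(\bar\lambda+\sigma Z_i)^+$. For fixed $I$ and $K$, as $\bar\lambda/\sigma\to\infty$,

$$\frac{z^*-I\bar\lambda}{\sigma}\to s^*,\qquad \frac{\inf_{|\mathcal F|\le K}z(\mathcal F)-I\bar\lambda}{\sigma}\to s_I(K). \tag{4}$$

The first limit is convergence of quantiles. For the second, truncation only restricts the standardized frontier to $[-\bar\lambda/\sigma,\infty)^I$, a set that eventually contains any given finite set.

**Theorem 5.3** *Fix $\delta<1/2$ and let $I\to\infty$.*

*(i) If $\ln K=o(I)$, then*
$$s_I(K)=(1+o(1))\,I\sqrt{2\ln\frac{I}{1+\ln K}}.$$

*(ii) For each fixed $\varepsilon>0$,*
$$K_I^{\rm nor}(\varepsilon)=\left(\frac{1+o(1)}{\varepsilon\zeta}\sqrt{\frac{2\pi I}{e}}\right)^{I}.$$

The benchmark heuristic in Appendix B of [10] staffs each class separately at risk $\delta/I$. Its fluid safety staffing is $I\Phi^{-1}(1-\delta/I)\sim I\sqrt{2\ln I}$. By part (i), the best frontier of polynomial size has the same first-order behavior, although the optimum is only $\zeta\sqrt I$.

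## 6 Convex frontiers

Definition 4.1 uses only the monotonicity of capacity regions. To use their convexity as well, let $\mathcal C(\mathcal F):=\mathcal M(\operatorname{conv}\mathcal F)\cap\mathbb R_+^I$. By separation, a vector $\lambda\ge0$ belongs to $\mathcal C(\mathcal F)$ if and only if

$$y\cdot\lambda\le\max_{x\in\mathcal F}y\cdot x\quad\text{for all }y\ge0. \tag{5}$$

**Definition 6.1 (convex frontier)** *A finite set $\mathcal F\subset\mathbb R_+^I$ is a convex frontier if $\mathbb P(\Lambda\in\mathcal C(\mathcal F))\ge1-\delta$. Its cost is $z(\mathcal F)$.*

No larger set than $\mathcal C(\mathcal F)$ is guaranteed to be served in every network that serves $\mathcal F$. Indeed, if (5) fails, it fails for some strictly positive $y$. A single pool with $r_{i1}=1/y_i$ and $N_1=\max_{x\in\mathcal F}y\cdot x$ then serves $\mathcal F$ but not $\lambda$.

Define $K^{\rm c}(\varepsilon)$ and $\rho_I^{\rm c}(K)$ as in §4, using convex frontiers. In the V model, $I$ points now suffice for exact optimality. With several pools this is far from true.

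**Theorem 6.2** *Let $I\ge2$.*

*(i) For every integer $m\ge1$, every instance has a convex frontier with cost at most $16mz^*$ and at most $2^{34}I\exp(96I/m^2)$ points.*

*(ii) For $1\le R\le I/8$, there is an instance consisting of disjoint V models in which every convex frontier of cost at most $Rz^*$ has at least $(1-\delta)\exp(I/(128R^2))$ points.*

*Consequently, with constants depending only on $\delta$,*
$$\rho_I^{\rm c}(K)=\Theta\Big(\sqrt{I/\ln K}\Big)\qquad\text{for }I^2\le K\le e^I.$$

We have not optimized the constants. The idea in part (i) is to handle $m$ of the directions $y$ in (5) at once. We keep a random $1/m$ fraction of the classes and divide each pool among those retained classes that it would serve for one of the $m$ directions. For a constant fraction of the directions, this one allocation earns order $1/m$ of the maximum in (2). It involves only about $I/m$ classes, so it can be rounded to one of $e^{O(I/m)}$ allocations. Sharing this count among $m$ directions produces the exponent $I/m^2$.

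The next result treats nearly optimal costs.

**Theorem 6.3** *There are absolute constants $C_1,C_2>0$ such that, for $I\ge2$ and $0<\varepsilon<1$,*
$$(C_1/\varepsilon)^{(I-1)/2}\ \le\ \sup K^{\rm c}(\varepsilon)\ \le\ (C_2/\varepsilon)^{(I-1)/2},$$
*where the supremum is over $I$-class instances.*

Convexity thus halves the exponent of $1/\varepsilon$ in Theorem 5.1. The lower bound needs more than a curved capacity region, because the extra budget $\varepsilon z^*$ can be spent on changing that region's shape.

## 7 Back to the queueing model

We now restore Poisson arrivals, exponential service times and exponential patience. Let $a_i(\lambda,N,\pi)$ be the long-run class-$i$ abandonment fraction under routing rule $\pi$, taken to be zero if $\lambda_i=0$. As in [10], a rule is *admissible* if it is non-anticipative, is not told the realized rates, and makes each $a_i$ nondecreasing in $\lambda$. Let $z^Q$ be the least cost of an integer staffing vector for which some admissible rule satisfies

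$$\mathbb P\big(a_i(\Lambda,N,\pi)\le\alpha_i\text{ for all }i\big)\ge1-\delta.$$

Say that $(N,\pi)$ *passes* $\mathcal F$ if $a_i(x,N,\pi)\le\alpha_i$ for all $i$ and all $x\in\mathcal F$. The procedure of [10] returns a solution that passes its frontier.

**Theorem 7.1** *Consider $J$ disjoint V models with a common target $\alpha$ and unit service and patience rates. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every forecast distribution*
$$z^*\le z^Q\le z^*+C_\alpha J.$$
*If $\pi$ is admissible and $(N,\pi)$ passes a frontier or convex frontier $\mathcal F$, then*
$$c\cdot N-z^Q\ \ge\ z(\mathcal F)-z^*-C_\alpha J.$$

Multiplying $\Lambda$ by a large factor multiplies the fluid costs by that factor and leaves $C_\alpha J$ unchanged. The cost ratios forced by Theorems 5.1(ii) and 6.2(ii) are therefore also forced, in the large-volume limit, relative to the true optimum $z^Q$. Similarly, by (4), a solution that passes a $K$-point frontier in the normal model exceeds $z^Q$ by at least $\sigma(s_I(K)-s^*-o(1))$ as $\sigma\to\infty$ and $\bar\lambda/\sigma\to\infty$, with $I$ and $K$ fixed.

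## 8 Discussion

The loss of accuracy anticipated in [10] belongs to the notion of a frontier itself. Better integer programs, point selection or routing rules cannot remove it. In the worst case, using convexity takes the square root of the loss.

**Statistical verification.** Our lower bounds concern methods that infer feasibility on a region from feasibility at finitely many points. They do not apply to sampling methods such as [13]. For a fixed solution, $O(\eta^{-2})$ independent demand draws estimate the violation probability to within $\eta$ at any fixed confidence, whatever the number of classes. The comparison in §7.2 of [10] sets a small frontier against 200,000 sampled simulations. In the setting of Table 1, that comparison is reversed by a factor of more than 250 at eight classes.

**Open questions.** We do not determine the polynomial factor in Theorem 5.1 or the leading constant in Theorem 6.2. Using convex frontiers to certify the queueing model would also require a routing rule whose set of feasible arrival rates is convex, or nearly so. Identifying such rules is a natural next step.

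## References

[1] V. Anantharam and S. Verdú. Bits through queues. *IEEE Trans. Inform. Theory*, 42(1):4–18, 1996.

[2] M. Arief, Y. Bai, W. Ding, S. He, Z. Huang, H. Lam, and D. Zhao. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204, 2021.

[3] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014(16):4341–4356, 2014.

[4] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Program.*, 182:57–102, 2020.

[5] N. Bousquet. Accelerated Monte Carlo estimation of failure probabilities in output of monotone computer codes. arXiv:1012.1042, 2010.

[6] C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43(6):1831–1879, 2014.

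[8] D. Dentcheva, A. Prékopa, and A. Ruszczyński. Concavity and efficient points of discrete distributions in probabilistic programming. *Math. Program.*, 89:55–77, 2000.

[9] R.M. Gray and D.L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory*, 44(6):2325–2383, 1998.

[10] I. Gurvich, J. Luedtke, and T. Tezcan. Staffing call centers with uncertain demand forecasts: A chance-constrained optimization approach. *Management Science*, 56(7):1093–1115, 2010. Our section and theorem references are to the manuscript of February 13, 2010.

[11] A. Hinrichs, E. Novak, and H. Woźniakowski. The curse of dimensionality for monotone and convex functions of many variables. arXiv:1011.3680, 2010.

[12] G.Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.*, 10:419–431, 1969.

[13] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19:674–699, 2008.

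[14] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.*, 142(3):809–820, 2020.

[15] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS 2000*, pages 86–92.

[16] C.A. Rogers. A note on coverings. *Mathematika*, 4:1–6, 1957.

[17] C.A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44:215–218, 1997.

[18] S. Thomä, G. Walther, and M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403, 2022.

---

# E-companion

Results are proved in the order in which they were stated. Floors of vectors are taken componentwise, and $\mathbf e_i$ is the $i$th unit vector.

## EC1 Proofs

**Proof of Theorem 5.1(i):** We use Rogers' theorem [16]: for every convex body $H\subset\mathbb R^I$, $I\ge3$, there is a set $X$ with $X+H=\mathbb R^I$ and

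$$\limsup_{T\to\infty}\ \frac{|X\cap[-T,T]^I|}{(2T)^I}\le\frac{\vartheta_I}{\operatorname{vol}H}.$$

Let $B:=\mathcal B(N^*)$. It suffices to find $\mathcal F\subset(1+\varepsilon)B$ of the stated size with $B\subset\mathcal M(\mathcal F)$. If some coordinates vanish identically on $B$, let them range over $[0,1]$ during the construction and set them to zero afterwards. We may thus assume that $B$ has nonempty interior.

For $x\ge0$ put $\|x\|_B:=\min\{t\ge0:x\in tB\}$. This function is homogeneous, subadditive and nondecreasing. The shell $D:=\{x\ge0:1\le\|x\|_B\le1+\varepsilon\}$ has volume $((1+\varepsilon)^I-1)\operatorname{vol}B$.

Apply Rogers' theorem with $H=-\varepsilon B$, and choose $a$ with $D\subset[-a,a]^I$. For $v$ uniform on $[-T,T]^I$,

$$\mathbb E\,|(X+v)\cap D|\le\operatorname{vol}(D)\,\frac{|X\cap[-T-a,T+a]^I|}{(2T)^I}.$$

Let $\mathcal F:=(X+v)\cap D$, with $v\in\mathbb R^I$ chosen to minimize its cardinality. Letting $T\to\infty$ gives

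$$|\mathcal F|\le\vartheta_I\frac{(1+\varepsilon)^I-1}{\varepsilon^I}\le I\vartheta_I(1+1/\varepsilon)^{I-1}.$$

Given $\lambda\in B$, choose $\lambda'\ge\lambda$ with $\|\lambda'\|_B=1$. Some $x\in X+v$ lies in $\lambda'+\varepsilon B$. Then $x\ge\lambda'$ and $1\le\|x\|_B\le1+\varepsilon$. Hence $x\in\mathcal F$ and $x\ge\lambda$. ■

**Proof of Theorem 5.1(ii):** By scaling, take the exponential distribution to have mean one. Put $p:=1/(1+\varepsilon)$, $q:=1-p$ and $S:=\mathbf 1\cdot\Lambda$. For $u\ge0$,

$$\mathbb E\big[e^{\Lambda_i/q}\,1\{\Lambda_i\le u\}\big]=q+p\int_0^u e^{pt/q}\,dt=q\,e^{pu/q}.$$

Let $\mathcal F$ be a frontier of cost at most $(1+\varepsilon)z^*$. Each $x\in\mathcal F$ has $p\,\mathbf 1\cdot x\le z^*$. By independence,

$$\mathbb P(\Lambda\le x,\ S\ge z^*-q)\le e^{-(z^*-q)/q}\,q^I e^{p\mathbf 1\cdot x/q}\le e\,q^I.$$

A union bound gives

$$e\,q^I|\mathcal F|\ \ge\ \Delta:=1-\delta-\mathbb P(S<z^*-q). \tag{EC1}$$

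We claim that $\Delta\ge\gamma^2q/(10\sqrt I)$. Since $10e<28$ and $1/q=1+1/\varepsilon$, the claim and (EC1) prove the result.

If $\mathbb P(S<z^*-q)\le(1-\delta)/2$, then $\Delta\ge\gamma$ and the claim holds. Otherwise $z^*>q$. On $(0,\infty)$ the law of $S$ has a density $f$, so $\mathbb P(S\le z^*)=1-\delta$ and $\Delta=\int_{z^*-q}^{z^*}f(t)\,dt$.

Fix $t\in[z^*-q,z^*]$. Let $U$ be a binomial$(I,p)$ variable minus an independent Poisson$(t)$ variable. Conditioning on the number of positive rates, and using the relation between gamma and Poisson distributions, we obtain

$$f(t)=\mathbb P(U=1),\qquad \mathbb P(U\ge1)=\mathbb P(S>t)\ge\gamma,\qquad \mathbb P(U\le0)=\mathbb P(S\le t)\ge\gamma.$$

Markov's inequality gives $z^*\le I/\delta$, so $\operatorname{Var}U\le I+t\le2I/\gamma$. By Chebyshev's inequality, $U$ lies within $2\sqrt I/\gamma$ of its mean except with probability at most $\gamma/2$. That interval contains at most $5\sqrt I/\gamma$ integers. Hence some integer $\ge1$ and some integer $\le0$ each have probability at least $\gamma^2/(10\sqrt I)$.

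The law of $U$ is a convolution of log-concave laws on the integers, so it is log-concave and therefore unimodal. It follows that $f(t)=\mathbb P(U=1)\ge\gamma^2/(10\sqrt I)$. Integrating over $t$ proves the claim. ■

**Proof of Corollary 5.2:** Put $A:=28\sqrt I/\gamma^2$. If $(1+1/\varepsilon)^{I-1}>AK$, the instance in Theorem 5.1(ii) has $K(\varepsilon)>K$. It also has $z^*>0$, since otherwise $\{0\}$ would be an optimal frontier. Together with part (i), this gives, for $K>I\vartheta_I$,

$$\frac1{(AK)^{1/(I-1)}-1}\ \le\ \rho_I(K)-1\ \le\ \frac1{(K/(I\vartheta_I))^{1/(I-1)}-1}. \tag{EC2}$$

Let $u:=\ln K/(I-1)$. Both denominators have the form $e^{u+\eta}-1$ with $\eta=O(\ln I/I)$. If $\ln K/\ln I\to\infty$, then $\eta=o(\min\{u,1\})$, and both are $(1+o(1))(e^u-1)$. If $I^3\le K\le e^I$, then $\ln(AK)$ and $\ln(K/(I\vartheta_I))$ are both $\Theta(\ln K)$, and (EC2) gives the second assertion. ■

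**Proof of Theorem 5.3(i):** Put $w:=I/(1+\ln K)$, so that $w\to\infty$.

Suppose that a frontier has at most $K$ points and safety staffing $s$. Since $\ln\Phi$ is increasing and concave, each point covers probability $\prod_i\Phi(x_i)\le\Phi(s/I)^I$. Thus $K\Phi(s/I)^I\ge1-\delta>1/2$, and

$$1-\Phi(s/I)\le-\ln\Phi(s/I)\le 1/w.$$

The normal tail asymptotics give $s\ge(1-o(1))I\sqrt{2\ln w}$.

For the converse, let

$$k:=\Big\lfloor\frac{\ln K}{2\ln w}\Big\rfloor,\qquad t:=\sqrt{2\ln\frac{I}{\delta(k+1)}},\qquad \mathcal F:=\{t\mathbf 1+u:\ u\in\mathbb Z_+^I,\ \mathbf 1\cdot u=k\}.$$

The vector $Z$ is covered whenever $\sum_i\lceil(Z_i-t)^+\rceil\le k$. Each summand has mean

$$\sum_{l\ge0}\mathbb P(Z_i>t+l)\le\tfrac12e^{-t^2/2}\sum_{l\ge0}e^{-l^2/2}\le e^{-t^2/2}.$$

By Markov's inequality, coverage fails with probability at most $Ie^{-t^2/2}/(k+1)=\delta$.

If $k=0$, then $|\mathcal F|=1$. If $k\ge1$ and $w$ is large, then $I/k\le8w\ln w$, so $|\mathcal F|\le(e(1+I/k))^k\le w^{2k}\le K$. Finally,

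$$k+1\ge\max\Big\{1,\frac{\ln K}{2\ln w}\Big\}\ge\frac{1+\ln K}{1+2\ln w}.$$

Hence $t^2\le2\ln(w(1+2\ln w)/\delta)$. Since $k\le I$, the safety staffing $It+k$ is at most $(1+o(1))I\sqrt{2\ln w}$. ■

**Proof of Theorem 5.3(ii):** Put $g:=\varepsilon\zeta\sqrt I$ and fix $\eta\in(0,1)$. In this proof $\|\cdot\|$ is the Euclidean norm.

Let $\mathcal F$ be a frontier with safety staffing at most $s^*+g$, and consider

$$A:=\mathcal M(\mathcal F)\cap\{z:\ \mathbf 1\cdot z\ge s^*-\eta g,\ \|z\|^2\ge(1-\eta)I\}.$$

By the law of large numbers, $\mathbb P(Z\in A)\ge\Phi(\zeta)-\Phi(\zeta-\eta\varepsilon\zeta)-o(1)$, which is bounded away from zero. The part of $A$ dominated by one frontier point lies in a simplex of volume at most $((1+\eta)g)^I/I!$. The normal density on $A$ is at most $(2\pi e^{1-\eta})^{-I/2}$. Stirling's formula now gives

$$|\mathcal F|^{1/I}\ge(1-o(1))\,\frac{I\sqrt{2\pi e^{1-\eta}}}{e(1+\eta)g}. \tag{EC3}$$

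For the converse, let $A':=\{z:\mathbf 1\cdot z\le s^*+\eta g,\ \|z\|^2\le(1+\eta)I\}$. Its probability tends to $\Phi(\zeta+\eta\varepsilon\zeta)>1-\delta$. Put $g':=(1-\eta)g$, and let $V$ be uniform on the simplex $Q:=\{v\ge0:\mathbf 1\cdot v\le g'\}$. Uniformly for $z\in A'$,

$$\mathbb E\|z+V\|^2=\|z\|^2+\frac{2g'}{I+1}\,\mathbf 1\cdot z+\frac{2Ig'^2}{(I+1)(I+2)}\le(1+\eta)I+O(1).$$

Jensen's inequality, applied to the exponential in the normal density, shows that

$$\mathbb P(Z\in z+Q)\ \ge\ q_I:=e^{-O(1)}\,\frac{g'^I}{I!}\,(2\pi e^{1+\eta})^{-I/2}.$$

Draw $\lceil I/q_I\rceil$ independent standard normal points and keep those whose coordinates sum to at most $s^*+g$. Any drawn point in $z+Q$ is kept and dominates $z$. Each $z\in A'$ is therefore covered with probability at least $1-e^{-I}$. By Fubini's theorem, for large $I$ some realization is a frontier. Thus

$$K_I^{\rm nor}(\varepsilon)^{1/I}\le(1+o(1))\,\frac{I\sqrt{2\pi e^{1+\eta}}}{e(1-\eta)g}. \tag{EC4}$$

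Letting $\eta\downarrow0$ in (EC3) and (EC4) completes the proof. ■

**Proof of Theorem 6.2(i):** Let $B:=\mathcal B(N^*)$ and delete the coordinates that vanish identically on it. Let $n\le I$ be the remaining dimension; the case $n=0$ is trivial. By Lemma EC1.1 below, we may rescale the coordinates so that $\mathbf 1\in B$ and $\mathbf 1\cdot x\le n$ on $B$.

Let $b_{ij}$ be $N_j^*r_{ij}$ in the rescaled units, and put $b_i:=\sum_jb_{ij}$. Then $b_i\mathbf e_i\in B$ and, for $y\ge0$,

$$h(y):=\max_{x\in B}x\cdot y=\sum_j\max_i b_{ij}y_i,\qquad h(y)\ge\mathbf 1\cdot y,\qquad h(\mathbf 1)=n.$$

Say that $x$ *serves* $y$ if $x\cdot y\ge h(y)/(8m)$. Call a nonzero $y\ge0$ *spread* if $b_iy_i\le h(y)/m$ for all $i$. A nonzero vector that is not spread is served by one of the $n$ points $b_i\mathbf e_i$.

Let $\mathcal Y$ be the set of nonzero $u\in\mathbb Z_+^n$ with $\mathbf 1\cdot u\le2n$. Then $|\mathcal Y|\le\binom{3n}{n}\le8^n$. By Lemma EC1.2 below, in any nonempty finite set of spread vectors, a fraction at least

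$$\beta_0:=2^{-32}\exp(-96n/m^2)$$

is served by a single point of $B$. Apply this repeatedly to the spread vectors of $\mathcal Y$ that are not yet served. After $\lceil3n/\beta_0\rceil$ steps, at most $8^ne^{-3n}<1$ remain. Adding the points $b_i\mathbf e_i$ gives a set $\mathcal F_0\subset B$ with $|\mathcal F_0|\le4n/\beta_0$ that serves all of $\mathcal Y$.

Now take any nonzero $y\ge0$, scaled so that $h(y)=2n$, and let $u:=\lfloor y\rfloor$. Then $\mathbf 1\cdot u\le2n$ and $h(u)\ge h(y)-h(\mathbf 1)=n$, so $u\in\mathcal Y$. Some $x\in\mathcal F_0$ therefore satisfies

$$x\cdot y\ge x\cdot u\ge\frac{n}{8m}=\frac{h(y)}{16m}.$$

By (5), $B\subset\mathcal C(16m\mathcal F_0)$. In the original coordinates, $16m\mathcal F_0$ is a convex frontier contained in $\mathcal B(16mN^*)$, and it has the stated size. ■

**Lemma EC1.1** *Let $B\subset\mathbb R_+^n$ be nonempty, compact, convex and down-closed. If no coordinate vanishes identically on $B$, the coordinates can be rescaled so that $\mathbf 1\in B$ and $\mathbf 1\cdot x\le n$ on $B$. In all cases there is a set $G\subset B$ with $|G|\le4^n$ and $B\subset\mathcal M(2G)$.*

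**Proof:** Delete any vanishing coordinates. Rescale so that $\mathbf 1$ maximizes $\prod_ix_i$ over $B$. The first-order condition in direction $x-\mathbf 1$ gives $\mathbf 1\cdot x\le n$. Let $G:=\{(\lfloor x\rfloor+\mathbf 1)/2:x\in B\}$. Then $G\subset B$ by down-closedness and convexity, $x\le\lfloor x\rfloor+\mathbf 1$, and $|G|\le\binom{2n}{n}\le4^n$. ■

**Lemma EC1.2** *In the notation of the proof of Theorem 6.2(i), let $Y$ be uniform on a nonempty finite set of spread vectors. Then $\beta:=\max_{x\in B}\mathbb P(x\text{ serves }Y)\ge\beta_0$.*

**Proof:** For each $S\subset\{1,\dots,n\}$, apply Lemma EC1.1 to the points of $B$ supported on $S$. This fixes a set $G_S\subset B$ with $|G_S|\le4^{|S|}$. Now let $S$ contain each class independently with probability $1/m$.

First fix spread vectors $y^1,\dots,y^m$. For each pool $j$ and each $l$, choose a class $i(j,l)$ maximizing $b_{ij}y_i^l$. Let $T_j:=\{i(j,l):1\le l\le m\}$. Divide pool $j$ equally among the classes in $T_j\cap S$, leaving it idle if that set is empty. This produces the point

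$$x_i:=\sum_{j:\ i\in T_j\cap S}\frac{b_{ij}}{|T_j\cap S|},$$

which lies in $B$ and is supported on $S$.

Fix $l$ and write $h_l:=h(y^l)$. We have

$$x\cdot y^l\ \ge\ W_l:=\sum_{j:\ i(j,l)\in S}\frac{\max_i b_{ij}y_i^l}{|T_j\cap S|}.$$

Given $i(j,l)\in S$, the conditional mean of $|T_j\cap S|$ is at most $2$, because $|T_j|\le m$. Jensen's inequality yields $\mathbb EW_l\ge h_l/(2m)$.

Next put $w_i:=\sum_{j:\,i(j,l)=i}b_{ij}y_i^l$. Then $W_l\le\sum_{i\in S}w_i$ and $\sum_iw_i=h_l$. Since $y^l$ is spread, $w_i\le h_l/m$. Therefore

$$\mathbb EW_l^2\le\Big(\frac{h_l}m\Big)^2+\frac1m\sum_iw_i^2\le2\Big(\frac{h_l}m\Big)^2.$$

By the Paley–Zygmund inequality,

$$\mathbb P\Big(W_l\ge\frac{h_l}{4m}\Big)\ge\frac{(\mathbb EW_l)^2}{4\,\mathbb EW_l^2}\ge\frac1{32}. \tag{EC5}$$

Some $x'\in G_S$ has $x'\ge x/2$. This single point serves every $y^l$ for which the event in (EC5) occurs.

Now let $y^1,\dots,y^m$ be independent copies of $Y$, independent of $S$. Let $L(x')$ be the number of indices $l$ for which $x'$ serves $y^l$, and put $L^*:=\max_{x'\in G_S}L(x')$. By (EC5), $\mathbb EL^*\ge m/32$.

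We have $0<\beta\le1$. For each fixed $x'\in B$, the variable $L(x')$ is binomial with success probability at most $\beta$, so $\mathbb E\beta^{-L(x')}\le2^m$. Using Jensen's inequality and then conditioning on $S$,

$$\beta^{-m/32}\le\mathbb E\beta^{-L^*}\le\mathbb E\sum_{x'\in G_S}\beta^{-L(x')}\le2^m\,\mathbb E4^{|S|}=2^m(1+3/m)^n\le2^me^{3n/m}.$$

Raising both sides to the power $32/m$ gives $\beta\ge\beta_0$. ■

**Proof of Theorem 6.2(ii):** Let $d:=\lceil7R\rceil\le8R$ and $J:=\lfloor I/d\rfloor\ge I/(16R)$. Partition the classes into $J$ groups of at least $d$ classes each, and make each group a V model. With $u_j:=c_jN_j$, the capacity constraint is that group $j$ has total rate at most $u_j$.

Choose a class $\tau_j$ uniformly from each group, independently, and set $\Lambda:=\sum_j\mathbf e_{\tau_j}$. Each group always has total rate one, so $z^*=J$.

Let $\mathcal F\subset\mathcal B(N)$ be a convex frontier with $\sum_ju_j\le RJ$. The set $\mathcal J_0:=\{j:u_j\le2R\}$ has at least $J/2$ elements. If $\Lambda\in\mathcal C(\mathcal F)$, then (5) with $y=\sum_{j\in\mathcal J_0}\mathbf e_{\tau_j}$ gives an $x\in\mathcal F$ such that

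$$\sum_{j\in\mathcal J_0}x_{\tau_j}\ge|\mathcal J_0|. \tag{EC6}$$

For fixed $x\in\mathcal F$, the variables $X_j:=x_{\tau_j}/(2R)$, $j\in\mathcal J_0$, are independent, lie in $[0,1]$ and have means at most $1/d$. Hence $\mathbb Ee^{X_j}\le1+(e-1)/d\le e^{1/(4R)}$. By Markov's inequality, (EC6) has probability at most

$$\exp\Big(\frac{|\mathcal J_0|}{4R}-\frac{|\mathcal J_0|}{2R}\Big)\le\exp\Big(-\frac{I}{128R^2}\Big).$$

A union bound over $\mathcal F$ proves (ii).

It remains to derive the order of $\rho_I^{\rm c}(K)$ for $I^2\le K\le e^I$. Put $R:=\sqrt{I/(129\ln(K/(1-\delta)))}$. If $R\ge1$, then $R\le I/8$, and (ii) gives $\rho_I^{\rm c}(K)\ge R$. If $R<1$, that inequality is trivial.

For the upper bound, suppose first that $K\ge2^{136}$, and apply (i) with $m=\lceil20\sqrt{I/\ln K}\rceil$. The number of points is at most $K^{1/4}K^{1/2}K^{1/4}=K$. If $K<2^{136}$, then $I$ is bounded by an absolute constant. The single point $(b_i)_i$, which lies in $nB$ and dominates $B$, then gives a bounded ratio. ■

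**Proof of Theorem 6.3:** For the upper bound we use the theorem of [14]: if $H\subset\mathbb R^I$ is a convex body with center of mass at the origin and $0<\eta<1/2$, there is a polytope $P$ with at most $e^{O(I)}\eta^{-(I-1)/2}$ vertices such that $(1-\eta)H\subset P\subset H$.

As in the proof of Theorem 5.1(i), assume that $B=\mathcal B(N^*)$ has nonempty interior. Take $H:=\{x:(|x_i|)_i\in B\}$ and $\eta:=\varepsilon/(1+\varepsilon)$. Replace each vertex of $P$ by $1+\varepsilon$ times its componentwise absolute value. The resulting set $\mathcal F$ satisfies $\mathcal F\subset(1+\varepsilon)B$ and $B\subset\mathcal C(\mathcal F)$, as required.

For the lower bound, put $n:=I-1$ and $k:=\lfloor\varepsilon^{-1/2}\rfloor$, and label the classes $0,1,\dots,n$. For $1\le i\le n$ and $1\le l\le k$, create a pool $(i,l)$ that serves only classes $0$ and $i$, with

$$r_{0,(i,l)}=l,\qquad r_{i,(i,l)}=1,\qquad c_{(i,l)}=\frac1k\sum_{t=1}^k\max\{l,t\}.$$

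For $\mathbf t\in\{1,\dots,k\}^n$ let $y(\mathbf t):=(1,t_1,\dots,t_n)$, and let $\mathbf T$ be uniform on $\{1,\dots,k\}^n$. Given $N$, define $g_i(t):=\sum_lN_{(i,l)}\max\{l,t\}$. By (2),

$$\max_{x\in\mathcal B(N)}x\cdot y(\mathbf t)=\sum_ig_i(t_i),\qquad c\cdot N=\mathbb E\sum_ig_i(T_i).$$

For $N=\mathbf 1$, each $g_i$ agrees on $\{1,\dots,k\}$ with $g(t):=(t^2-t+k^2+k)/2$. The cost $z_0$ of this staffing vector is at most $nk^2$. Choose $\lambda(\mathbf t)\in\mathcal B(\mathbf 1)$ with $\lambda(\mathbf t)\cdot y(\mathbf t)=\sum_ig(t_i)$.

With probability $1-\delta$ let $\Lambda=\lambda(\mathbf T)$. With probability $\delta$ let $\Lambda$ be a fixed vector too large to be served at cost $2nk^2$. Then $z^*\le z_0$.

Suppose that $\mathcal F\subset\mathcal B(N)$ is a convex frontier and $c\cdot N\le(1+\varepsilon)z^*$. Then $c\cdot N\le z_0+n\le2nk^2$. The large vector is not covered, so every $\lambda(\mathbf t)$ must be. By (5), for each $\mathbf t$ some $x\in\mathcal F$ satisfies

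$$x\cdot y(\mathbf t)\ge\sum_ig(t_i). \tag{EC7}$$

Put $d_i:=g_i-g$ and $D(\mathbf t):=\sum_id_i(t_i)$. By (EC7), $D\ge0$. Also $\mathbb ED(\mathbf T)\le n$, so at least $k^n/2$ vectors $\mathbf t$ have $D(\mathbf t)\le2n$. Call them *good*. Let $m_i:=\min_{t\in\{1,\dots,k\}}d_i(t)$ and $M:=\sum_im_i=\min D\ge0$.

We bound the number of good $\mathbf t$ for which a fixed $x\in\mathcal F$ satisfies (EC7). Write $x=\sum_ix^i$, where $x^i$ is served by the pools $(i,1),\dots,(i,k)$. Then $x^i\cdot y(\mathbf t)=\ell_i(t_i)$ for an affine function $\ell_i$ with $\ell_i\le g_i$ on $\{1,\dots,k\}$.

Let $\psi_i:=\ell_i-g-m_i$. We have $\psi_i(t_i)^+\le d_i(t_i)-m_i$, and (EC7) says that $\sum_i\psi_i(t_i)\ge-M$. For a good $\mathbf t$ satisfying (EC7), it follows that

$$\sum_i|\psi_i(t_i)|=2\sum_i\psi_i(t_i)^+-\sum_i\psi_i(t_i)\le2(D(\mathbf t)-M)+M\le4n. \tag{EC8}$$

Each $\psi_i$ has the form $a-(t-b)^2/2$. On either side of $b$, its values at consecutive integers are monotone and differ by at least $1/2$. Hence

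$$\sum_{t\in\mathbb Z}e^{-|\psi_i(t)|}\le\frac4{1-e^{-1/2}}<11.$$

Summing $\exp(4n-\sum_i|\psi_i(t_i)|)$ over $\mathbf t$ shows that at most $(11e^4)^n$ vectors satisfy (EC8). Since $k\ge1/(2\sqrt\varepsilon)$,

$$|\mathcal F|\ge\frac12\Big(\frac{k}{11e^4}\Big)^n\ge\Big(\frac1{44e^4\sqrt\varepsilon}\Big)^{I-1}.\qquad■$$

**Proof of Theorem 7.1:** We use the flow-balance fact established in the proof of Theorem 6.1 of [10]: if a non-anticipative rule meets all targets at $(\lambda,N)$, then $\lambda\in\mathcal B(N)$. It gives $z^Q\ge z^*$. It also gives $c\cdot N\ge z(\mathcal F)$ whenever $(N,\pi)$ passes $\mathcal F$. Only the upper bound on $z^Q$ remains.

Let each pool serve its customers in order of arrival, regardless of class. Consider a pool with $n$ agents and total arrival rate $\ell>0$. Service and patience rates are both one, so the stationary number of customers $X$ is Poisson$(\ell)$. Class labels are independent of the aggregate dynamics. Every class with a positive rate therefore has abandonment fraction

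$$a(\ell,n)=\frac{\mathbb E(X-n)^+}{\ell}.$$

The numerator vanishes at $\ell=0$ and has the nondecreasing derivative $\mathbb P(X\ge n)$. Thus $a(\ell,n)$ is nondecreasing in $\ell$, and the rule is admissible.

Suppose that $\ell\ge\alpha^{-2}$, and put $d:=\alpha\ell-1/(2\alpha)\ge\alpha\ell/2$. If $n\ge\ell-d$, then

$$(X-n)^+\le(X-\ell+d)^+\le\frac{(X-\ell+2d)^2}{4d}.$$

Taking expectations gives $\mathbb E(X-n)^+\le d+\ell/(4d)\le\alpha\ell$.

Now set $\ell_j:=\max\{N_j^*/(1-\alpha),\alpha^{-2}\}$ and $N_j:=\lceil(1-\alpha)\ell_j+1/(2\alpha)\rceil$. This staffing vector meets all targets throughout $\mathcal B(N^*)$, and hence satisfies the chance constraint. Its cost is at most $z^*+C_\alpha J$, where

$$C_\alpha:=\frac1{\alpha^2}+\frac{1+1/(2\alpha)}{1-\alpha}.\qquad■$$
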